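\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\dg}{\dagger}
\newcommand{\1}{\mathbf{1}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Uh}{\widehat{\Upsilon}}
\newcommand{\Mz}{\mathcal{M}_{0,\mathrm{NS}}}
\newcommand{\Ma}{\mathcal{M}^{a}_{0,\mathrm{NS}}}
\newcommand{\Mp}{\mathcal{M}^{p}_{0,\mathrm{NS}}}
\newcommand{\Cz}{C_{0,\mathrm{NS}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\!\langle#2|}
\newcommand{\proj}[1]{\ketbra{#1}{#1}}
\newcommand{\diag}{\operatorname{diag}}

\title{No-signalling-assisted zero-error communication\\
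activated by arbitrary quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Duan and Wang determined the one-shot no-signalling-assisted zero-error capacity of a quantum channel when a noiseless classical channel is borrowed and then paid back. We solve the problem when \emph{any} finite-dimensional quantum channel may be borrowed, at the price of its own activated capacity. First, we give an exact single-copy formula for the resulting \emph{potential capacity} of every finite-dimensional channel, in terms of a norm defined by a contraction. The potential capacity also equals the infimum, over output states, of the regularized order-zero divergence from the corresponding replacer channel. Second, we show that a channel of activated capacity $a$ gains at most $\log(a+3)+3$ further bits, and we evaluate the formula for classical-quantum and amplitude damping channels. Third, we construct channels for which one use with a noisy helper exceeds even the asymptotic capacity by arbitrarily many bits. They show that the logarithmic order of our bound is optimal.
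\end{abstract}

\section{Introduction}

The zero-error capacity introduced by Shannon \cite{Shannon} becomes much more tractable when sender and receiver share no-signalling (NS) correlations. For classical channels it is then given by a linear program \cite{CLMW}. For a quantum channel with non-commutative bipartite graph $K$, Duan and Winter \cite{DWinter} expressed the one-shot capacity by a semidefinite program (SDP) $\Upsilon(K)$. Duan and Wang \cite{DWang} observed that a borrowed noiseless channel can be worth more than it costs. Their main theorem says that the best net yield is $\log\Uh(K)$, for a second SDP $\Uh$.

That model is a special case of the potential capacities of Winter and Yang \cite{WY}, in which the helper is an arbitrary channel. For unassisted one-shot zero-error communication over classical channels, the optimization over all helpers yields the fractional packing number, by results of Rosenfeld and Hales; see \cite{Acin}, which also gives an analogue for the Lov\'asz number. For NS-assisted quantum channels, \cite{DWang} shows that any helper with $\Upsilon\ge2$ is at least as useful as a noiseless bit, but does not determine how much more useful it can be.

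Recent work has concentrated on tensor powers. Li and Li \cite{LiLi} found a multiplicative SDP $\Gamma\ge\Uh$ that bounds the asymptotic capacity. It gives $\Uh(K\ox L)\le\Gamma(K)\Gamma(L)$, which does not compare $\Uh(K\ox L)$ with the price $\Uh(L)$ of the helper. Cheng and Berta \cite{ChengBerta} proved that the Petz--R\'enyi channel information can be strictly superadditive for orders in $(0,1)$; the quantity $\log\Uh$ is its order-zero version.

In this paper we determine $\sup_L\Uh(K\ox L)/\Uh(L)$ exactly, where $L$ ranges over all finite-dimensional channels. Section~\ref{sec:main} states and proves the formula. Section~\ref{sec:ex} evaluates it for classical-quantum and amplitude damping channels. Section~\ref{sec:asy} shows that it can exceed both the activated and the asymptotic capacity by an unbounded amount, of logarithmic order. By contrast, a noiseless helper never beats the asymptotic capacity \cite{DWang}.

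Several of our tools are borrowed. We use Calder\'on's complex interpolation \cite{BL}, which Beigi \cite{Beigi} applied to R\'enyi divergences. Interpolating a norm with its adjoint, and the role of the geometric mean in doing so, follow Pisier's treatment of row and column spaces \cite{Pisier}. Comparing a one-shot quantity with a tensorizing one by pinching \cite{Hayashi} is familiar from the work of Fawzi and Fawzi \cite{FF} on channel divergences.

\section{Zero-error communication over quantum channels}

All spaces are finite-dimensional, $\log=\log_2$, and $\|\cdot\|$, $\|\cdot\|_2$ are the operator and Hilbert--Schmidt norms. Operators are tacitly tensored with identities. We identify the non-commutative bipartite graph of a channel, or \emph{graph} for short, with the support $K\subseteq A\ox B$ of its Choi matrix. Thus a subspace is a graph exactly when it is the support of some $J\ge0$ with $\tr_BJ=\1_A$.

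Let $K\subseteq A\ox B$ be any subspace, with projection $P$. A \emph{test} for $K$ is a pair $(S_A,U_{AB})$ with
\[
0\le U\le S\ox\1_B,\qquad (S\ox\1_B-U)P=0 .
\]
For a graph $K$, the SDP $\Uh(K)$ maximizes $\tr S$ over tests with $\tr_AU\le\1_B$, and $\Upsilon(K)$ does so with $\tr_AU=\1_B$. One channel use carries $\lfloor\Upsilon(K)\rfloor$ messages \cite{DWinter}. As in \cite{DWang}, we put $\Mz(K)=\log\Upsilon(K)$ and $\Ma(K)=\sup_\ell[\Mz(K\ox\Delta_\ell)-\log\ell]$, where $\Delta_\ell$ is the graph of the noiseless channel with $\ell$ symbols. It is proved there that
\begin{equation}\label{eq:DW}
\Ma(K)=\log\Uh(K),\qquad
\Upsilon(K\ox\Delta_\ell)=\Uh(K\ox\Delta_\ell)=\ell\,\Uh(K)\quad(\ell\ge2),
\end{equation}
and that the asymptotic capacity is $\Cz(K)=\sup_n\frac1n\log\Uh(K^{\ox n})$.

For any subspace $K$ and any $T_B\ge0$, let
\[
\beta(K|T)=\min\{\tr UT:\ (S,U)\text{ a test for }K,\ \tr S=1\},
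\qquad D_0(K\|\sigma)=-\log\beta(K|\sigma).
\]
The letter $\sigma$ always denotes a state. For a graph, $D_0(K\|\sigma)$ is the order-zero Petz divergence of the channel from the replacer channel with output $\sigma$ (cf.\ \cite{CMW}). Since $\beta$ is monotone and homogeneous in $T$, the minimax theorem gives
\begin{equation}\label{eq:radius}
\Ma(K)=\min_\sigma D_0(K\|\sigma)=\inf_{\sigma>0}D_0(K\|\sigma).
\end{equation}
Tensor products of tests are tests, so by Fekete's lemma the limit
\[
D_0^\infty(K\|\sigma)=\lim_{n\to\infty}\tfrac1nD_0(K^{\ox n}\|\sigma^{\ox n})\in[0,\infty]
\]
exists.

For $R_A\ge0$ let $\Pi_R$ be the Moore--Penrose inverse of $PRP$, and put
\[
F_T(R,Z)=\tr\,[\,T\,Z\,\Pi_R\,Z^\dg\,].
\]
The operator $R^{1/2}\Pi_RR^{1/2}$ projects onto $R^{1/2}K$, so $(R,R\Pi_RR)$ is a test. Every test $(R,U)$ has $UP=RP$, and hence $R\Pi_RR=U\Pi_RU\le U$. Mixing a test with a little of $(\1,\1)$ makes $R$ invertible. Therefore
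\begin{equation}\label{eq:betaF}
\beta(K|T)=\min_{\text{states }\rho}F_T(\rho,\rho)=\inf_{\text{states }\rho>0}F_T(\rho,\rho).
\end{equation}
If $R>0$ and $E$ is an injective linear map with range $K$, then $\Pi_R=E(E^\dg RE)^{-1}E^\dg$. On $R>0$, the function $F_T(R,Z)$ is non-increasing in $R$.

\section{One-shot activation by arbitrary channels}\label{sec:main}

\subsection{The potential one-shot zero-error capacity}

\begin{definition}
The potential one-shot NS-assisted zero-error capacity of a graph $K$ is
\[
\Mp(K):=\sup_L\,[\Mz(K\ox L)-\Ma(L)],
\]
where $L$ ranges over the graphs of all finite-dimensional quantum channels.
\end{definition}

Restricting $L$ to the $\Delta_\ell$ gives $\Ma(K)$. By \eqref{eq:DW} and $\Upsilon\le\Uh$,
\begin{equation}\label{eq:ratio}
2^{\Mp(K)}=\sup_L\frac{\Uh(K\ox L)}{\Uh(L)}
=\sup_L\frac{\Upsilon(K\ox L\ox\Delta_2)}{\Upsilon(L\ox\Delta_2)} .
\end{equation}
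So one may equally pay back the ordinary capacity of a helper that includes a noiseless bit. Some such convention is needed to avoid crediting $K$ with activating the helper: otherwise a noiseless bit would be valued at more than one bit. Replacing $\Delta_2$ by a large $\Delta_\ell$ shows that rounding to whole messages does not affect the value.

\begin{definition}
Given a graph $K$ and a state $\sigma_B$, we say that $G_A\ge0$ \emph{covers} $Y_A$ if there is an operator $X$ on $A\ox B$ with
\[
X=PX,\qquad Y=\tr_BX\sigma^{1/2},\qquad \tr_BXX^\dg\le G .
\]
\end{definition}

Let $\sigma>0$. For a norm $\nu$ on the operators on $A$, define
\begin{align*}
\nu^\flat(Y)&=\inf\{\nu(G)^{1/2}:\ G\text{ covers }Y\},\\
(\Phi\nu)(Y)&=\inf_{f(1/2)=Y}\ \sup_{t\in\mathbb R}\ \max\{\nu^\flat(f(it)),\ \nu^\flat(f(1+it)^\dg)\}.
\end{align*}
Here $f$ ranges over the bounded continuous operator-valued functions on the strip $0\le\operatorname{Re}z\le1$ that are analytic in its interior. Lemma~\ref{lem:norm} below shows that $\Phi$ is a contraction on norms. We write $\|\cdot\|_{K,\sigma}$ for its unique fixed point, which involves only one copy of the channel.

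\begin{theorem}\label{thm:main}
For every finite-dimensional quantum channel with graph $K$,
\[
\Mp(K)=\inf_{\sigma>0}\log\|\1_A\|_{K,\sigma}=\inf_{\sigma>0}D_0^\infty(K\|\sigma).
\]
\end{theorem}

\begin{proof}
The achievable part, $\Mp(K)\ge\inf_{\sigma>0}D_0^\infty(K\|\sigma)$, is Proposition~\ref{prop:ach}. For the converse part, Proposition~\ref{prop:conv} and \eqref{eq:radius} give $\Ma(K\ox L)\le\log\|\1\|_{K,\sigma}+\Ma(L)$ for all graphs $L$ and all $\sigma>0$. Proposition~\ref{prop:match} shows that $\log\|\1\|_{K,\sigma}=D_0^\infty(K\|\sigma)$, so the two bounds agree.
\end{proof}

We first record the basic properties of the norm. Dual norms are $\nu^*(Z)=\max\{|\tr ZY|:\nu(Y)\le1\}$.

\begin{lemma}\label{lem:cs}
Let $G$ cover $Y$, for any state $\sigma$. For every test $(S,U)$, every $R>0$ and every $Z$,
\[
|\tr SY|^2\le\tr U\sigma\cdot\tr SG,\qquad
|\tr ZY|^2\le F_\sigma(R,Z)\,\tr RG .
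\]
\end{lemma}

\begin{proof}
We have $SX=UX$ and $X=\Pi_RRX$. Apply the Cauchy--Schwarz inequality to $\tr SY=\tr[\sigma^{1/2}U^{1/2}\cdot U^{1/2}X]$ and to $\tr ZY=\tr[\sigma^{1/2}Z\Pi_RR^{1/2}\cdot R^{1/2}X]$.
\end{proof}

\begin{lemma}\label{lem:norm}
For a graph $K$ and $\sigma>0$, the map $\Phi$ has a unique fixed point $\nu=\|\cdot\|_{K,\sigma}$, and the iterates of any norm converge to it. Moreover:
\begin{enumerate}
\item[(i)] $\nu(Y^\dg)=\nu(Y)$ and $\nu^\flat(YC)\le\|C\|\,\nu^\flat(Y)$;
\item[(ii)] if $G$ covers a Hermitian $Y$, then $\nu(Y)\le\nu(G)^{1/2}$;
\item[(iii)] $\nu^*(Z)^2\le F_\sigma(R,Z)\,\nu^*(R)$ for Hermitian $Z$ and $R>0$, and $\nu^*(\rho)\le1$ for every state $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu$ be any norm. Every $Y$ is covered, by means of $X=JY\sigma^{-1/2}$. The function $\nu^\flat$ is absolutely homogeneous. It is definite by Lemma~\ref{lem:cs}, and its unit ball is convex because $X\mapsto XX^\dg$ is operator convex. So $\nu^\flat$ is a norm, and $\Phi\nu$ is the complex interpolation norm halfway between $\nu^\flat(Y)$ and $\nu^\flat(Y^\dg)$. If $\nu\le c\mu$, then $\Phi\nu\le\sqrt c\,\Phi\mu$. Hence $\Phi$ contracts the complete metric $\max_{Y\ne0}|\log(\nu(Y)/\mu(Y))|$ by the factor $1/2$.

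Now let $\nu$ be the fixed point. For (i), replace $f(z)$ by $f(1-\bar z)^\dg$, and $X$ by $XC$. For (ii), take $f$ constant. For (iii), Lemma~\ref{lem:cs} gives $|\tr ZY|\le c\,\nu^\flat(Y)$ with $c^2=F_\sigma(R,Z)\nu^*(R)$. As $Z$ is Hermitian, also $|\tr ZY|\le c\,\nu^\flat(Y^\dg)$. The three-lines theorem then gives $\nu^*(Z)\le c$. The same argument with the test $(\rho,\rho\ox\1)$ gives $\nu^*(\rho)^2\le\nu^*(\rho)$.
\end{proof}

\subsection{Construction of the helper}

For a fixed $\sigma$, some power of $K$ is already a good helper, provided its output is weighted by the same power of $\sigma$. However, the minimization in \eqref{eq:radius} is free to choose other states. We will force the helper's state to be uniform by twirling. To prepare for this, the next lemma imitates a non-uniform weight by a uniform one.

\begin{lemma}\label{lem:helper}
Let $\sigma>0$ and $c>0$ with $\log c<D_0^\infty(K\|\sigma)$. Then there is a subspace $L\subseteq A'\ox B'$, not necessarily a graph, with
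$c\,\beta(K\ox L|\sigma\ox\1)<\beta(L|\1)$.
\end{lemma}

\begin{proof}
For a graph $H\subseteq C\ox D$ and a state $\tau_D>0$, define the chain cost
\[
b_m(H|\tau)=\inf\Big\{\sum_{k=0}^{m-1}F_\tau(S_{k+1},S_k)+\tr S_m:\ S_0,\dots,S_m>0,\ \tr S_0=1\Big\}.
\]
For the trivial graph $K^{\ox0}=\CC\ox\CC$ we have $b_m\ge1$, because $s^2/s'+s'\ge s$ for $s,s'>0$. Taking $S_k=2^{-k}\rho$ in general gives $b_m(H|\tau)\le4\beta(H|\tau)+2^{-m}$, by \eqref{eq:betaF}. We can therefore choose $n$, and then $m$, so that $c^nb_m(K^{\ox n}|\sigma^{\ox n})<1$. Consequently, for some $0\le j<n$, the pair $H=K^{\ox j}$, $\tau=\sigma^{\ox j}$ satisfies
\begin{equation}\label{eq:step}
c\,b_m(K\ox H|\sigma\ox\tau)<b_m(H|\tau).
\end{equation}

Let $1/\delta$ be a positive integer. We define a subspace $L_\delta$ with input space $C_0\oplus\dots\oplus C_m$, where each $C_k$ is a copy of $C$. It is the sum of the following pieces, each with its own output space, orthogonal to all the others.
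\begin{itemize}
\item For each $k<m$ there are $\delta^{-2k-1}$ pieces with output space $D\oplus D$. Each consists of the vectors
\[
\tau^{1/2}\varphi\oplus\delta^{-3/2}\varphi\ \in\ (C_k\ox D)\oplus(C_{k+1}\ox D),\qquad\varphi\in H,
\]
where the two summands use the two different copies of $D$.
\item There are $\delta^{-2m}$ pieces with output space $\CC$, each equal to $C_m\ox\CC$.
\end{itemize}
Let $Q$ project onto $H$, and let $\tilde S=\bigoplus_k\delta^{2k}S_k>0$. The formula $\Pi_R=E(E^\dg RE)^{-1}E^\dg$, applied to each piece, gives for $L_\delta$
\begin{equation}\label{eq:cost}
F_\1(\tilde S,\tilde S)=\sum_{k<m}\tr\Big[\big(Q(S_{k+1}+\delta S_k\ox\tau)Q\big)^{-1}Q(S_k^2\ox\tau+\delta S_{k+1}^2)Q\Big]+\tr S_m ,
\end{equation}
with inverses taken on $H$.

The same computation applies to $K\ox L_\delta$ with weight $\sigma\ox\1$ and with $S_k$ acting on $A\ox C$. There $Q$ becomes $P\ox Q$, the second factor acquires a $\sigma$, and the last term is at most $\tr S_m$. Letting $\delta\to0$ with the $S_k$ fixed yields
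\begin{equation}\label{eq:limsup}
\limsup_{\delta\to0}\beta(K\ox L_\delta|\sigma\ox\1)\le b_m(K\ox H|\sigma\ox\tau).
\end{equation}

We claim that also
\begin{equation}\label{eq:liminf}
\liminf_{\delta\to0}\beta(L_\delta|\1)\ge b_m(H|\tau).
\end{equation}
Multiply each $C_k$ by a phase, and each output summand paired with $C_k$ by the inverse phase. This fixes $L_\delta$, so by averaging tests over the phases we may restrict \eqref{eq:betaF} to block-diagonal $\tilde S>0$.

Take a sequence $\delta\to0$ and such $\tilde S$, with $\tr\tilde S=1$, along which \eqref{eq:cost} tends to a finite limit $b$. Since $\tau\le\1$, the expression \eqref{eq:cost} is at least
\[
\sum_{k<m}F_\tau(S_{k+1}+\delta S_k,\,S_k)+\tr S_m .
\]
As $H$ is a graph and $\tau>0$, we have $\tr_DQ\tau\ge\kappa\1$ for some $\kappa>0$, so $F_\tau(R,S_k)\ge\kappa\|S_k\|^2/\|R\|$. Thus $\|S_m\|$ is bounded, and $\|S_k\|^2\le\mathrm{const}\cdot(\|S_{k+1}\|+\delta\|S_k\|)$. By downward induction all the $S_k$ are bounded. Along a subsequence they converge to limits $S_k^\circ$, with $\tr S_0^\circ=1$. Monotonicity of $F_\tau$ gives, for all $\eta_1,\dots,\eta_m>0$,
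\[
b\ge\sum_{k<m}F_\tau(S^\circ_{k+1}+\eta_{k+1}\1,\,S^\circ_k)+\tr S^\circ_m .
\]
Choose $\eta_m,\eta_{m-1},\dots,\eta_0>0$ sufficiently small, in this order. By continuity of $F_\tau$ in its second argument, the chain $(S_k^\circ+\eta_k\1)_k$ then has cost at most $b$ plus an arbitrarily small error. The cost is homogeneous of degree one and $\tr(S_0^\circ+\eta_0\1)\ge1$, so $b\ge b_m(H|\tau)$. This proves \eqref{eq:liminf}.

By \eqref{eq:step}, \eqref{eq:limsup} and \eqref{eq:liminf}, $L=L_\delta$ works for small $\delta$.
\end{proof}

\begin{proposition}\label{prop:ach}
For every graph $K$, we have $\Mp(K)\ge\inf_{\sigma>0}D_0^\infty(K\|\sigma)$.
\end{proposition}

\begin{proof}
Fix $c>0$ with $\log c$ below the infimum. For every state $\sigma$ there is a subspace $L$ with $c\,\beta(K\ox L|\sigma\ox\1)<\beta(L|\1)$. For singular $\sigma$ this follows from Lemma~\ref{lem:helper} applied to $(1-\epsilon)\sigma+\epsilon\1/d_B$ and $c/(1-\epsilon)$, with $\epsilon$ small. The same test witnesses the inequality in a neighbourhood of $\sigma$. By compactness, finitely many subspaces $L_i\subseteq A_i'\ox B'_i$ suffice for all $\sigma$.

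Replacing $L_i$ by $L_i\ox\CC^p$, with $\CC^p$ added to the output, multiplies both sides of the inequality by $p$. Given $\epsilon>0$, we may thus assume that $b\le\beta(L_i|\1)\le(1+\epsilon)b$ for all $i$ and some $b>0$. Embed all the $B_i'$ in one space $B'$ of dimension $d$; by \eqref{eq:betaF} this changes neither side. Apply the minimax theorem to the tuples of tests $(S_i,U_i)$ for $K\ox L_i$ with $\sum_i\tr S_i=1$. It gives one such tuple with
\[
\Omega:=\sum_i\tr_{AA_i'B'}U_i\le\frac{(1+\epsilon)b}{c}\,\1_B .
\]

Let $V_g$ be the $d^2$ Weyl unitaries on $B'$. Let $\alpha=(i,g,x)$, where $1\le x\le\mu$ for a large integer $\mu$, and let $A'_\alpha$ be a copy of $A'_i$. The helper has input $\bigoplus_\alpha A'_\alpha$ and output $B'\oplus\operatorname{span}\{\ket\alpha\}$, and its subspace is
\[
L=\bigoplus_\alpha\big[\,V_gL_i\ \oplus\ (A'_\alpha\ox\ket\alpha)\,\big],\qquad V_gL_i\subseteq A'_\alpha\ox B' .
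\]
It is a graph. Indeed, if $P_i$ projects onto $L_i$ and $\eta>0$ is small, then $L$ is the support of the Choi matrix
$\bigoplus_\alpha[\eta V_gP_iV_g^\dg+(\1-\eta\tr_{B'}P_i)\ox\proj\alpha]$.

Let $(S,U)$ be feasible for $\Uh(L)$. Its compression $(S_\alpha,U_\alpha)$ to $A'_\alpha$ and $A'_\alpha\ox B'$ is a test for $V_gL_i$, so $\tr U_\alpha\ge b\tr S_\alpha$. Summing over $\alpha$ gives $d\ge b\tr S$. Hence $\Uh(L)\le d/b$.

On the other hand,
\[
S=\frac1{d^2\mu}\bigoplus_\alpha S_i,\qquad
U=\frac1{d^2\mu}\bigoplus_\alpha\big[V_gU_iV_g^\dg+S_i\ox\1_B\ox\proj\alpha\big]
\]
is a test for $K\ox L$ with $\tr S=1$. The partial trace of $U$ over the inputs is the direct sum of $\Omega\ox\1_{B'}/d$ and an operator of norm at most $1/(d^2\mu)$. For large $\mu$, rescaling therefore gives $\Uh(K\ox L)\ge cd/((1+\epsilon)b)$. The ratio in \eqref{eq:ratio} is thus at least $c/(1+\epsilon)$.
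\end{proof}

\subsection{A converse for every helper}

The next proposition turns a test for $K\ox L$ into a test for a single copy of $L$. Its loss does not depend on $L$.

\begin{proposition}\label{prop:conv}
For all graphs $K\subseteq A\ox B$, $L\subseteq A'\ox B'$ and all states $\sigma,\sigma'>0$,
\[
D_0(K\ox L\|\sigma\ox\sigma')\le\log\|\1\|_{K,\sigma}+D_0(L\|\sigma').
\]
\end{proposition}

\begin{proof}
Write $\nu=\|\cdot\|_{K,\sigma}$. Let $(S,U)$ be a test for $K\ox L$, fix $\epsilon>0$, and put
\[
\Lambda(Y)=\tr_A[SY],\qquad U'=\tr_{AB}[U\sigma],\qquad N=\tr_{B'}[U'\sigma']+\epsilon\1_{A'} .
\]
The map $\Lambda$, from operators on $A$ to operators on $A'$, is positive. Call $\rho>0$ on $A'$ \emph{dominating} if $\Lambda(G)\le\nu(G)\rho$ for all $G\ge0$. Large multiples of $\1$ are dominating.

In this proof $\Pi_\rho$ refers to $L$. The operator $W(\rho)=\tr_{B'}[\Pi_\rho\sigma']$ is positive definite, because $L$ is a graph and $\sigma'>0$. Let $\Psi(\rho)=W(\rho)^{-1}\#N$ be the matrix geometric mean \cite{Bhatia}, that is, the positive definite solution $x$ of $xW(\rho)x=N$.

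\emph{We show that $\Psi$ preserves domination.} Let $\rho$ be dominating, and let $G$ cover $Y$ by means of $X$. For $\varphi\in L$, the operator $X\ox\ket\varphi$ has its range in $K\ox L$, where $S$ and $U$ agree. Hence, for all $\xi\in A'\ox B'$,
\[
\bra\xi\Lambda(Y)\ket\varphi=\tr\big[(\sigma^{1/2}\ox\bra\xi)\,U\,(X\ox\ket\varphi)\big].
\]
By the Cauchy--Schwarz inequality,
\[
|\bra\xi\Lambda(Y)\ket\varphi|^2\le\bra\xi U'\ket\xi\,\bra\varphi\Lambda(G)\ket\varphi
\le\nu(G)\,\bra\xi U'\ket\xi\,\bra\varphi\rho\ket\varphi .
\]
The choice $\varphi=\Pi_\rho\Lambda(Y)^\dg\xi$ gives $\Lambda(Y)\Pi_\rho\Lambda(Y)^\dg\le\nu(G)U'$. Taking the partial trace against $\sigma'$, and the infimum over $G$, we obtain
\begin{equation}\label{eq:row}
\Lambda(Y)\,W(\rho)\,\Lambda(Y)^\dg\le\nu^\flat(Y)^2N .
\end{equation}
Put $x=\Psi(\rho)$, $\tilde\Lambda(Y)=x^{-1/2}\Lambda(Y)x^{-1/2}$ and $H=x^{1/2}W(\rho)x^{1/2}=x^{-1/2}Nx^{-1/2}$. Then \eqref{eq:row}, applied to $Y$ and to $Y^\dg$, reads
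\[
\|H^{-1/2}\tilde\Lambda(Y)H^{1/2}\|\le\nu^\flat(Y),\qquad
\|H^{1/2}\tilde\Lambda(Y)H^{-1/2}\|\le\nu^\flat(Y^\dg).
\]
The three-lines theorem for $H^{z-1/2}\tilde\Lambda(f(z))H^{1/2-z}$ gives $\|\tilde\Lambda(Y)\|\le(\Phi\nu)(Y)=\nu(Y)$. So $x$ is dominating.

\emph{We now pass to a fixed point.} If $\rho_1\le c\rho_2$, then $W(\rho_1)^{-1}\le cW(\rho_2)^{-1}$. Monotonicity of the geometric mean then gives $\Psi(\rho_1)\le\sqrt c\,\Psi(\rho_2)$. Thus $\Psi$ is a strict contraction for Thompson's metric $\|\log(\rho_2^{-1/2}\rho_1\rho_2^{-1/2})\|$, which is complete on the positive definite operators \cite{Thompson}. Iterating from a dominating operator, we reach in the limit a dominating $\rho>0$ with $\rho W(\rho)\rho=N$. It satisfies $\tr S=\tr\Lambda(\1)\le\nu(\1)\tr\rho$, and by \eqref{eq:betaF},
\[
\beta(L|\sigma')\tr\rho\le F_{\sigma'}(\rho,\rho)=\tr N=\tr U(\sigma\ox\sigma')+\epsilon d_{A'} .
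\]
Letting $\epsilon\to0$ gives $\beta(L|\sigma')\tr S\le\nu(\1)\tr U(\sigma\ox\sigma')$, which is the claim.
\end{proof}

\subsection{The two bounds agree}

\begin{proposition}\label{prop:match}
Let $K$ be a graph, $\sigma>0$, and $a_n=D_0(K^{\ox n}\|\sigma^{\ox n})$. For all $n\ge1$,
\[
a_n\le n\log\|\1\|_{K,\sigma}\le a_n+\log(a_n+3)+3 .
\]
In particular, $\log\|\1\|_{K,\sigma}=D_0^\infty(K\|\sigma)$.
\end{proposition}

\begin{proof}
The first inequality follows by iterating Proposition~\ref{prop:conv}. For the second, use Lemma~\ref{lem:super} below to pass to $K^{\ox n}$, and then apply Lemma~\ref{lem:pinch}.
\end{proof}

\begin{lemma}\label{lem:super}
For graphs $K_1,K_2$ and $\sigma_1,\sigma_2>0$, we have
$\|\1\|_{K_1\ox K_2,\sigma_1\ox\sigma_2}\ge\|\1\|_{K_1,\sigma_1}\|\1\|_{K_2,\sigma_2}$.
\end{lemma}

\begin{proof}
Call the three norms $\nu_{12},\nu_1,\nu_2$. Let $c$ be the least constant such that $\nu_{12}^*(Z_1\ox Z_2)\le c\,\nu_1^*(Z_1)\nu_2^*(Z_2)$ for all $Z_1,Z_2$. It suffices to show that $c\le1$.

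Suppose that $Z_j\ne0$ and $(\nu_j^\flat)^*(Z_j)\le1$. Consider the set of all $G$ that cover some $Y$ with $\tr Z_jY=1$. It is non-empty, convex and closed under adding positive operators, and $\nu_j\ge1$ on it. Separate it from the open unit ball of $\nu_j$ in the space of Hermitian operators. We get $S_j\ge0$ with $\tr S_jG\ge1$ on this set, and $\nu_j^*(S_j)\le1$ because $\nu_j$ is invariant under adjoints. By scaling,
\[
|\tr\sigma_j^{1/2}Z_jX|\le\|S_j^{1/2}X\|_2\qquad\text{whenever }X=P_jX .
\]
Hence $\sigma_j^{1/2}Z_jP_j=C_jS_j^{1/2}P_j$ for some $C_j$ with $\|C_j\|_2\le1$. Tensor these two identities. If $G$ covers $Y$ for the product graph, it follows that
\[
|\tr(Z_1\ox Z_2)Y|^2\le\tr(S_1\ox S_2)G\le c\,\nu_{12}(G).
\]
So the bilinear map $(Z_1,Z_2)\mapsto Z_1\ox Z_2$ has norm at most $\sqrt c$ for the duals of the norms $\nu^\flat$. The same holds for the duals of their adjoints.

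In finite dimension, the dual of a complex interpolation norm is the interpolation of the dual norms, and a common bound for a bilinear map at the two endpoints holds at the midpoint \cite[Sections 4.4, 4.5]{BL}. Since the three norms are fixed points, we conclude that $c\le\sqrt c$.
\end{proof}

\begin{lemma}\label{lem:pinch}
For a graph $K$, $\sigma>0$ and $t=1/\beta(K|\sigma)$, we have $\|\1\|_{K,\sigma}\le8t(\log t+3)$.
\end{lemma}

\begin{proof}
Write $\nu=\|\cdot\|_{K,\sigma}$. For $X=PX$ put $Y=\tr_BX\sigma^{1/2}$ and $G=\tr_BXX^\dg$. The function $\tr\rho(Y+Y^\dg-G)$ is concave in $X$ and linear in the state $\rho$. At $X=\Pi_\rho\rho\sigma^{1/2}$ it equals $F_\sigma(\rho,\rho)\ge1/t$. By the minimax theorem, for any $s>t$ there is an $X$ with
\begin{equation}\label{eq:dual}
Y+Y^\dg\ge G+\1/s .
\end{equation}
In an eigenbasis of $\sigma$ we have $Y=\sum_j\sqrt{\sigma_j}X_{jj}$, so $YY^\dg\le\sum_jX_{jj}X_{jj}^\dg\le G$. Together with \eqref{eq:dual}, this places the spectrum of $R=(YY^\dg)^{1/2}$ in $[1/(2s),2]$.

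Divide that interval into $m\le\log s+3$ subintervals whose endpoints have ratio at most $2$, and let $Q_j$ be the corresponding spectral projections of $R$. The pinching inequality and $\|Q_jYQ_j\|\le\|Q_jR\|$ give
\[
0\le G\le Y+Y^\dg\le m\sum_jQ_j(Y+Y^\dg)Q_j\le4mR .
\]
For Hermitian $H$, put $C=R^{-1/2}HR^{-1/2}$ and $f(z)=R^{1-z}CR^z$. Then $f(1/2)=H$. On the two boundary lines, $f$ and $f^\dg$ respectively are of the form $YC'$ with $\|C'\|=\|C\|$, because $R$ is $Y$ times a unitary. Lemma~\ref{lem:norm}(i) yields
\[
\nu(H)\le\|C\|\,\nu^\flat(Y)\le\|C\|\,\nu(G)^{1/2}.
\]
The choice $H=G$ gives $\nu(G)^{1/2}\le4m$. The choice $H=\1$ then gives $\nu(\1)\le2s\cdot4m$. Let $s\to t$.
\end{proof}

\begin{corollary}\label{cor:gap}
For every graph $K$,
\[
\Ma(K)\le\Cz(K)\le\Mp(K)\le\Ma(K)+\log\big(\Ma(K)+3\big)+3 .
\]
\end{corollary}

\begin{proof}
Iterating \eqref{eq:ratio} gives $\log\Uh(K^{\ox n})\le n\Mp(K)$, which proves the middle inequality. The last one follows from Theorem~\ref{thm:main}, Proposition~\ref{prop:match} with $n=1$, and \eqref{eq:radius}.
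\end{proof}

\section{Potential capacity of classical-quantum and amplitude damping channels}\label{sec:ex}

A classical-quantum channel with output support projections $P_i$ has $\Uh(K)=\mathsf A(K)$, the semidefinite packing number \cite{DWang}. In dual form, $\mathsf A(K)=\min\{\tr T:\ T\ge0,\ \tr TP_i\ge1\ \forall i\}$. For these channels no quantum helper improves on one noiseless bit.

\begin{proposition}
For every classical-quantum channel, $\Mp(K)=\log\mathsf A(K)$.
\end{proposition}

\begin{proof}
Let $T>0$ be feasible, $t=\tr T$ and $\sigma=T/t$. The operator $X=\sum_i\proj i\ox P_i\sigma^{1/2}/\tr P_i\sigma$ shows that $t\1$ covers $\1$. By Lemma~\ref{lem:norm}(ii), $\|\1\|_{K,\sigma}\le t$. Hence $\Mp(K)\le\log\mathsf A(K)=\Ma(K)$.
\end{proof}

The amplitude damping channel has Kraus operators $\proj0+\sqrt{1-r}\proj1$ and $\sqrt r\ketbra01$. Its potential capacity is the escape rate of a quadratic iteration.

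\begin{proposition}
Let $K_r$ be the graph of the amplitude damping channel with $0<r<1$. Put $b_0=1$ and $b_{k+1}=b_k^2+1-r$. Then
\[
\Mp(K_r)=\lim_{k\to\infty}2^{-k}\log b_k .
\]
\end{proposition}

\begin{proof}
The sequence $2^{-k}\log b_k$ is increasing. Put $\eta=1-r$, $D_k=\diag(1,b_k)$ and $\nu=\|\cdot\|_{K_r,\sigma}$. The graph is spanned by $\ket e=\ket{00}+\sqrt\eta\ket{11}$ and $\ket{10}$.

For $\sigma=\diag(1-\epsilon,\epsilon)$, the operator $X=(\ketbra e{00}+b_k\proj{10})/\sqrt{1-\epsilon}$ shows that $D_{k+1}/(1-\epsilon)$ covers $D_k$. Iterating Lemma~\ref{lem:norm}(ii) gives $\nu(\1)\le\nu(D_k)^{2^{-k}}/(1-\epsilon)$. Since $\nu(D_k)=O(b_k)$, letting $k\to\infty$ and then $\epsilon\to0$ proves the upper bound.

Now let $\sigma>0$ be arbitrary. For $R=\diag(p,q)>0$ and $Z=\diag(p',q')>0$,
\begin{equation}\label{eq:ad}
\tr_AZ\Pi_RZ=\diag\Big(\frac{p'^2}{p+\eta q}+\frac{q'^2}{q},\ \frac{\eta q'^2}{p+\eta q}\Big),
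\end{equation}
and the first entry is the larger. Take $Z=\diag(p+\eta q,\,b_kq)/\sqrt{\tr D_{k+1}R}$. Then $F_\sigma(R,Z)\le1$ and $\tr D_kZ=\sqrt{\tr D_{k+1}R}$. By Lemma~\ref{lem:norm}(iii), $\nu^*(R)\le1$ implies $\nu^*(Z)\le1$. Start from $R=\1/2$, for which $\tr D_kR\ge b_k/2$, and descend $k$ steps. We obtain $\nu(\1)\ge(b_k/2)^{2^{-k}}$, which proves the lower bound.
\end{proof}

\noindent\textbf{Example.} By phase symmetry, $S$ may be taken diagonal in $\Uh(K_r)$. Then \eqref{eq:ad} with $Z=R$ gives $\Uh(K_r)=(1+\sqrt\eta)^2/(1+2\sqrt\eta)$. At $r=3/4$, the case considered in \cite{DWang}, noiseless helpers thus yield $\log(9/8)=\log1.125$. Arbitrary helpers yield $\log1.1724\ldots$

\section{Comparison with the asymptotic regime}\label{sec:asy}

By \eqref{eq:radius}, the asymptotic capacity is $\lim_n\frac1n\min_{\sigma_n}D_0(K^{\ox n}\|\sigma_n)$, where $\sigma_n$ is any state on $B^{\ox n}$. In Theorem~\ref{thm:main} only tensor powers occur. The difference can be arbitrarily large.

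\begin{theorem}\label{thm:sep}
For every integer $N\ge1$ there is a finite-dimensional channel whose graph $K$ satisfies
\[
\Ma(K)\le\Cz(K)\le2N+\tfrac14\log N+3,\qquad \Mp(K)\ge2N+\tfrac12\log N-2 .
\]
In particular, $\Mp-\Cz$ is unbounded, and the coefficient of the logarithmic term in Corollary~\ref{cor:gap} cannot be lowered below $1/4$, whatever the additive constant.
\end{theorem}

\begin{proof}
Let $\gamma=4^N$ and $\mu=N(N+2)\gamma^2$. Let $A_0$ have the orthonormal basis $\ket0,\ket1,\dots,\ket N,\ket\infty$, and let $A_1=\operatorname{span}\{\ket1,\dots,\ket N\}$. In $A_1$ define
\[
g=\gamma\sum_{p=1}^N2^{-p}\ket p,\qquad v=\sum_{p=1}^N2^p\ket p,\qquad
\mathcal W=\Big\{\sum_{p=1}^N\pm4^{-p}\ket p\Big\},
\]
where all choices of signs are allowed. To each label $j\in\{0,\infty\}\cup\mathcal W$ attach a pair of vectors:
\[
(u_0,u_0')=(\ket0,g),\qquad (u_w,u_w')=(w,\ket\infty),\qquad (u_\infty,u_\infty')=(\ket\infty,0).
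\]
The input space is $\CC^\mu\ox A_0$. The output space has an orthonormal basis of shared vectors $\ket j$ and private vectors $\ket{x,j}$, $\ket{x,\perp}$, for $1\le x\le\mu$. Let $K$ be spanned by the vectors
\[
e_{x,j}=\ket x\ket{u_j}\ox\ket j+\ket x\ket{u_j'}\ox\ket{x,j}
\]
and the spaces $\ket x\ox A_0\ox\ket{x,\perp}$. The latter make $K$ a graph, as in the proof of Proposition~\ref{prop:ach}.

\emph{Lower bound on $\Mp$.} Fix $\sigma>0$ and put $\nu=\|\cdot\|_{K,\sigma}$. For $Z$ on $A_0$ write $\hat Z=(\1/\mu)\ox Z$. Suppose that $R\ge\1/(N+2)$, and that for each $j$ we have $Zu_j=0$ or $Zu_j'=0$. The vectors $e_{x,j}$ and the spaces listed above are mutually orthogonal with respect to $\hat R$. The private outputs have total $\sigma$-weight at most $1$, and $(N+2)/\mu=1/(N\gamma^2)$. Therefore
\begin{equation}\label{eq:Fex}
F_\sigma(\hat R,\hat Z)\le\sum_j\frac{\bra j\sigma\ket j\,\|Zu_j\|^2}{\bra{u_j}R\ket{u_j}+\bra{u'_j}R\ket{u'_j}}+\frac{\|Z\|_2^2}{N\gamma^2}.
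\end{equation}

First take $R=\proj\infty+\1/(N+2)$. It is a sum of two states, so $\nu^*(\hat R)\le2$ by Lemma~\ref{lem:norm}(iii). On $A_1$ put $W=\sum_{w\in\mathcal W}\bra w\sigma\ket w\,w w^\dg+16^{-N}\1$. For every $Z$ on $A_1$, Lemma~\ref{lem:cs} and \eqref{eq:Fex} give
\[
|\tr\hat ZY|\le\sqrt2\,\|ZW^{1/2}\|_2\,\nu^\flat(Y).
\]
Apply the three-lines theorem to $\tr\hat Z(z)f(z)$, with $Z(z)=W^{1/4-z/2}vv^\dg W^{z/2-1/4}$. On the right boundary line, take adjoints before using the last bound. This gives $\nu^*(\widehat{vv^\dg})\le\sqrt2\,v^\dg W^{1/2}v$.

The diagonal entries of $W$ satisfy $W_{pp}\le2\cdot16^{-p}$. They are the squared column norms of the Hermitian matrix $W^{1/2}$, so $|(W^{1/2})_{pq}|\le\sqrt2\cdot4^{-\max(p,q)}$. Hence
\[
\nu^*(\widehat{vv^\dg})\le2\sum_{p,q}2^{-|p-q|}\le6N .
\]
Next take $R=vv^\dg/(6N)+\1/(N+2)$, so that again $\nu^*(\hat R)\le2$, and $Z=\proj0$. Since $g^\dg v=\gamma N$, \eqref{eq:Fex} gives $F_\sigma(\hat R,\hat Z)\le7/(N\gamma^2)$. By Lemma~\ref{lem:norm}(iii), $\nu^*(\hat Z)^2\le14/(N\gamma^2)$. As $\tr\hat Z=1$, we get $\nu(\1)\ge\gamma\sqrt{N/14}$ for every $\sigma>0$. Theorem~\ref{thm:main} gives the lower bound.

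\emph{Upper bound on $\Cz$.} Here an operator on $A_0$ stands for its tensor product with $\1_{\CC^\mu}$. For $y\in A_0$, the operator $X=\sum_x\ket{e_{x,j}}\,\bra x\bra y\bra j$ shows that
\begin{equation}\label{eq:cov}
\|y\|^2(u_ju_j^\dg+u_j'u_j'^\dg)\quad\text{covers}\quad u_jy^\dg\quad\text{for the state }\proj j .
\end{equation}
Put $\lambda=2\gamma N^{1/4}$. Let $\mathcal D$ be the absolutely convex hull of the generators
\[
\proj\infty,\qquad \frac{\proj0}{\lambda},\qquad ww^\dg\ (w\in\mathcal W),\qquad
\frac{\proj p}{3\cdot4^{p}}\ (1\le p\le N),\qquad \frac{gg^\dg}{3\gamma^2\sqrt N}.
\]
Let $\mathcal Y$ be the absolutely convex hull of those $u_jy^\dg$ whose cover in \eqref{eq:cov} lies in $\mathcal D$.

The first generator lies in $\mathcal Y$. So does the second, because $\lambda+3\gamma^2\sqrt N\le\lambda^2$. Also $wy^\dg\in\mathcal Y$ whenever $w\in\mathcal W$ and $\|y\|^2\le1/2$. If $u\in A_1$ has entries $|u_p|\le4^{-p}$, its real and imaginary parts lie in the convex hull of $\mathcal W$. Hence $uy^\dg\in\mathcal Y$ whenever $\|y\|\le1/3$, which accounts for the third and fourth families. The last generator is the value at $z=1/2$ of
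\[
f(z)=\frac1{3\sqrt N}\sum_{p,q=1}^N4^{-(1-z)p-zq}\ketbra pq ,
\]
and $f(it)$, $f(1+it)^\dg$ are of the form $uy^\dg$ just described. Taking $f$ constant in the other cases, every generator equals $f(1/2)$ for some $f$ with $f(it),f(1+it)^\dg\in\mathcal Y$ for all $t$.

Let $(S,U)$ be feasible for $\Uh(K^{\ox n})$, and put
\[
h=\max_{D_1,\dots,D_n\in\mathcal D}|\tr S(D_1\ox\dots\ox D_n)| .
\]
Tensor products of covers are covers, and $\tr U\sigma_n\le1$ for every state $\sigma_n$. Lemma~\ref{lem:cs} and multilinearity thus give $|\tr S(Y_1\ox\dots\ox Y_n)|\le\sqrt h$ for all $Y_l\in\mathcal Y$. The maximum $h$ is attained at generators $D_l=f_l(1/2)$. The three-lines theorem for $\tr S(f_1(z)\ox\dots\ox f_n(z))$ now gives $h\le\sqrt h$, so $h\le1$.

Finally, $\1_{A_0}$ lies in $\mathcal D$ scaled by $1+\lambda+3\sum_p4^p\le6\gamma N^{1/4}$. Hence $\tr S\le(6\gamma N^{1/4})^n$, which proves the upper bound.
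\end{proof}

\section{Discussions}

Theorem~\ref{thm:main} extends the activation theorem of Duan and Wang from noiseless helpers to all finite-dimensional helpers. Corollary~\ref{cor:gap} and Theorem~\ref{thm:sep} show that the largest further gain is of logarithmic order in the activated capacity.

Some questions remain. Our formula uses one copy of the channel, but it is defined through a fixed point and is not a finite SDP; we make no claim about evaluating it efficiently. The helpers we construct only approach the supremum, and we have not determined when it is attained or how large a nearly optimal helper must be. The best coefficient of the logarithm in Corollary~\ref{cor:gap} lies between $1/4$ and $1$. It would also be interesting to determine $\sup_L\Upsilon(K\ox L)/\Upsilon(L)$, in which $K$ is additionally credited with activating its helper.

\end{document}
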